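# Error Augmentation without an Error Model: Exact Homogeneity Tests for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When two samples of sparse functional data carry different measurement errors, Zhu and Wang (2022) equalize the errors by adding noise from a fitted parametric model. We show that no model is needed, because each sample can serve as the noise generator for the other. With two visits per subject, this gives a permutation test that holds its level in finite samples for all error distributions. Under a mild identifiability condition, the test is consistent against every alternative at which any valid test has power above its level. This requires chains of subjects of growing length, and no bounded U-statistic of fixed degree can replace them. For bounded curves and Gaussian errors, the test attains the minimax detection boundary in marginal energy distance, including the leading constant. That constant is the same as when the errors are known and equal.

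KEY WORDS: Longitudinal data; Two sample test; Energy distance; Measurement errors; Permutation test; Sharp minimax constant.

## 1 Introduction

Whether two groups of random curves share a distribution is a basic question of functional data analysis. Tests exist for curves that are observed completely (Wynne and Duncan, 2022) or often enough to be smoothed one at a time (Hall and Van Keilegom, 2007). For curves on $[0,1]$ seen at only a few random times, Zhu and Wang (2022) integrated the energy distance of Székely and Rizzo (2004) over time. They obtained the marginal energy distance
$$
\mathrm{MED}(X,Y)=\int_0^1 2E|X(t)-Y(t)|-E|X(t)-X'(t)|-E|Y(t)-Y'(t)|\,dt,
$$
where primes denote independent copies, and a permutation test that is consistent when $\mathrm{MED}>0$.

Their test tolerates measurement errors $e_1,e_2$ in the two samples if $e_1=^d e_2$. Otherwise they propose *error augmentation*: assume a parametric family such as the Gaussian, estimate both error variances, and add simulated noise to the cleaner sample. This step has no guarantee on the size. If the family is wrong, the test compares the instruments as well as the curves.

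We ask whether error augmentation can be carried out with neither a model nor an estimate of the errors. The starting point is simple. Add to each measurement of a subject a measurement of a fresh subject from the other sample. The two samples then produce
$$
\big(X(t_j)+Y_j(s_j)+e_{1j}+e_{2j}\big)_{j=1,2}
\quad\text{and}\quad
\big(Y(t_j)+X_j(s_j)+e_{2j}+e_{1j}\big)_{j=1,2}. \tag{1}
$$
If $X=^dY$, these vectors have exactly the same law, whatever the errors are. They remain informative because the dependence between their coordinates comes from $X$ in the first case and from $Y$ in the second. The added curves can still mask a difference, and we remove this defect by continuing the additions along a chain.

Earlier comparisons of contaminated samples use some knowledge of the noise. Pommeret (2011) assumes known error moments, and Farahi and Vashistha (2026) use an exactly measured subsample. The closest in spirit is Law, Yau and Sejdinovic (2017), who obtain an ordinary two sample problem from paired differences. Their reduction needs symmetric noise and cannot separate two signals that are symmetric about the same point.

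Unknown errors have been studied more fully for exact replicates of a latent variable, following Kotlarski (1967); see Li and Vuong (1998), Evdokimov and White (2012), and the asymptotic confidence bands of Kato, Sasaki and Ura (2018). The closest results technically are those of Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2024). They identify light-tailed signals under arbitrary noise and find minimax estimation rates, up to constants, for compact supports. For constant curves, equality in law in (1) reduces to the functional equation of the latter paper. Cancelling two unknown filters by applying each to the output of the other is also familiar from blind channel identification (Xu et al., 1995).

To our knowledge, no earlier two sample test is both consistent and valid in finite samples when the two error laws are arbitrary, even for exact replicates. We use the following hypotheses.

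**Definition of Homogeneity of Order $K$.** Write $X=^KY$ if $(X(t_1),\dots,X(t_K))=^d(Y(t_1),\dots,Y(t_K))$ for all $t_1,\dots,t_K\in[0,1]$.

Order one is marginal homogeneity. Our main null hypothesis is
$$
H_0: X=^KY,\qquad K\ge2. \tag{2}
$$
The exchangeability of subjects behind the permutation test of Zhu and Wang also needs (2), with $K$ the number of visits. Proposition 2 treats order one.

Section 2 presents the test and its theory. Section 3 gives examples, Section 4 concludes, and Section 5 contains the proofs.

## 2 Testing Homogeneity under Unknown Errors

Let $\{X_i\}_{i=1}^n$ and $\{Y_i\}_{i=n+1}^{n+m}$ be i.i.d. copies of $X$ and $Y$, with $n\le m$. We observe the times $T_{ij}$ and
$$
\widetilde x_{ij}=X_i(T_{ij})+e_{ij}\quad(i\le n),\qquad \widetilde y_{ij}=Y_i(T_{ij})+e_{ij}\quad(i>n),
$$
for $j=1,\dots,N$, where $N\ge K$ is fixed. The case $N=K=2$ is allowed throughout.

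**Assumption 1.**

- A.1 The $T_{ij}$ are copies of a time $T$ whose density $g$ is bounded above and away from zero on $[0,1]$.
- A.2 All curves, times and errors are independent. The errors are copies of $e_1$ in the first sample and of $e_2$ in the second.
- A.3 $X$ and $Y$ are jointly measurable and continuous in probability.

This assumption is in force everywhere. It involves no moments and does not restrict $e_1$ or $e_2$.

Given two measurements from different samples, taken at times $s$ and $t$, their *link* is the triple consisting of $s$, $t$ and the sum of the two measurements. A *unit of type $X$ and depth $L$* is built from a central subject of the first sample and $K$ chains of $L$ donor subjects each. Along a chain, the donors come alternately from the second and the first sample.

- Link $(j,1)$ joins visit $j$ of the central subject to visit 1 of the first donor in chain $j$.
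- For $2\le l\le L$, link $(j,l)$ joins visit 2 of donor $l-1$ to visit 1 of donor $l$ in chain $j$.

The unit is the list of these links in the order $(1,1),\dots,(K,1),(1,2),\dots,(K,L)$. A unit of type $Y$ is defined by exchanging the samples. Depth one with $K=2$ gives (1).

One unit of each type together use $1+KL$ subjects from each sample. Using disjoint subjects, we form $M=\lfloor n/(1+KL)\rfloor\ge1$ independent units of each type, $\mathbf U_1,\dots,\mathbf U_M$ and $\mathbf V_1,\dots,\mathbf V_M$.

Let $a^{(p)}\in\mathbb R^{3p}$ denote the first $p$ links of a unit $a$, and put
$$
\varrho(a,b)=\sum_{p=1}^{KL}2^{-p}\big\{1-\exp(-\|a^{(p)}-b^{(p)}\|_1)\big\}.
$$
The *augmented energy distance* is
$$
\mathrm{AED}_L=2E\varrho(\mathbf U,\mathbf V)-E\varrho(\mathbf U,\mathbf U')-E\varrho(\mathbf V,\mathbf V').
$$
Let $\widehat{\mathrm{AED}}$ be the same quantity for the two empirical distributions of units. Fix $S\ge1/\alpha$, recompute the statistic after each of $S-1$ independent uniform permutations $\Pi_l$ of the $2M$ units, and set
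$$
\widehat p=\frac1S\Big\{1+\sum_{l=1}^{S-1}\mathbb I\big(\widehat{\mathrm{AED}}_{\Pi_l}\ge\widehat{\mathrm{AED}}\big)\Big\}.
$$
We reject $H_0$ if $\widehat p\le\alpha$. There is no bandwidth, and the single choice $L=\lceil\log n\rceil$ suits all four theorems below.

### 2.1 Validity and Identification

**Theorem 1.** *Under (2), $P(\widehat p\le\alpha)\le\alpha$ for all sample sizes, depths and error distributions. Whenever $\mathrm{AED}_L>0$,*
$$
P(\widehat p>\alpha)\le \frac{8S}{M\,\mathrm{AED}_L}. \tag{3}
$$

To determine when $\mathrm{AED}_L$ vanishes, let $\eta$ be the characteristic function of $e_1+e_2$.

**Assumption 2.** At least one of the following holds.

- B.1 $\eta$ vanishes on no interval.
- B.2 For each $t$ there is $a>0$ with $Ee^{a|Y(t)|}<\infty$.

**Remark 1.** Condition B.1 follows if each error satisfies the condition of Zhu and Wang that the zeros of its characteristic function have measure zero. Under B.1 the curves are unrestricted, and under B.2 the errors are unrestricted.

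**Theorem 2.** *Let $K\ge2$. Under Assumption 2, $\mathrm{AED}_L=0$ for every $L$ if and only if $X=^KY+c$ for some constant $c$. Under B.2, it suffices to consider $L=1$.*

### 2.2 Power Analysis

A constant shift may be a bias of the instrument. It stays undetectable by valid tests even if the errors are required to have mean zero, by the argument of Bahadur and Savage (1956). Every other alternative is detected.

**Theorem 3.** *Let $K\ge2$, $L\to\infty$ and $L=o(n)$. Fix curves and errors satisfying Assumption 2.*

*(i) If $X=^KY+c$ holds for no constant $c$, then $P(\widehat p\le\alpha)\to1$.*

*(ii) Otherwise, every test that has level $\alpha$ under (2) for all bounded mean-zero errors has power at most $\alpha$, for all $n$ and $m$.*

Departures in a fixed direction are detected at the parametric rate.

**Corollary 1.** *Fix $K\ge2$ and $L$. Let $Y$ satisfy B.2, and let $Z\ne^KY$ satisfy A.3 and have the same mean function as $Y$. Let $X$ be drawn from the law of $Z$ with probability $\epsilon_n\to0$ and from that of $Y$ otherwise. If $\sqrt n\,\epsilon_n\to\infty$, then $P(\widehat p\le\alpha)\to1$ for any errors.*

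One might hope for an analogue of MED that uses a fixed number of subjects and ignores the errors. No such quantity with a bounded kernel can detect all the alternatives in Theorem 3(i).

**Proposition 1.** *For each $d$ there are constant curves $X,Y$, with all moments finite and $X(0)\ne^dY(0)+c$ for every $c$, that have the following property. Let $h$ be a bounded function of the records of $d$ subjects from each sample. If $Eh=0$ for all identically distributed curves and all errors, then $Eh=0$ for this pair $X,Y$ and all errors.*

In particular, no fixed depth suffices in Theorem 2.

Now suppose that the null hypothesis is marginal homogeneity alone. The relevant condition is
$$
X(t)+Y(s)=^dX(s)+Y(t)\quad\text{for all }s,t. \tag{4}
$$

**Proposition 2.** *(i) The test with $K=L=1$ has level $\alpha$ under marginal homogeneity for all errors. Under B.1 it is consistent whenever (4) fails.*

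*(ii) Suppose (4) holds, $e_1=^dY(0)$ and $e_2=^dX(0)$. For any $N$, every test that has level $\alpha$ under marginal homogeneity for all errors has power at most $\alpha$.*

### 2.3 The Cost of Not Knowing the Errors

Our test spends subjects as donors and adds whole observations as noise. We now compare it with the best test that knows the errors.

For a finite signed measure $\sigma$ of total mass zero, with Fourier transform $\widehat\sigma$, put
$$
\mathcal E(\sigma)=\frac1\pi\int|\widehat\sigma(u)|^2u^{-2}\,du .
$$
For probability measures with finite means, $\mathcal E(\mu-\nu)$ is their energy distance. Define the universal constant
$$
\kappa=\sup\{\mathcal E(\mu-\nu):\ \mu,\nu\text{ probability measures},\ \widehat\mu=\widehat\nu\text{ on }[-1,1]\}.
$$
Then $0<\kappa\le8/\pi$.

Fix $B,\lambda>0$ and $\beta\in(0,1]$. Let $\mathcal F$ be the class of pairs $(X,Y)$ such that both $Z=X$ and $Z=Y$ satisfy
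$$
|Z(t)|\le B,\qquad E|Z(s)-Z(t)|\le\lambda|s-t|^\beta,
$$
and $EX(T)=EY(T)$. The last condition removes the undetectable shift. Let $\mathcal F(x)$ consist of the pairs in $\mathcal F$ with $\mathrm{MED}(X,Y)\ge x$, and put
$$
\Delta_n=\kappa B\,\frac{\log\log n}{\log n}.
$$

**Theorem 4.** *Let $K\ge2$, $L=n^{o(1)}$ and $\epsilon\in(0,1)$.*

*(i) If $|\eta(u)|\ge e^{-C(1+u^2)}$ for some $C$, as for Gaussian errors with any variances, then*
$$
\inf_{\mathcal F((1+\epsilon)\Delta_n)}P(\widehat p\le\alpha)\to1 .
$$
*Conversely, suppose both errors are known to be $N(0,\sigma_e^2)$ with $\sigma_e>0$. Every sequence of tests of level $\alpha$ over the pairs in $\mathcal F$ with $X=^dY$ satisfies*
$$
\limsup_{n\to\infty}\ \inf_{\mathcal F((1-\epsilon)\Delta_n)}P(\text{reject})\le\alpha .
$$

*(ii) For arbitrary fixed errors, the first conclusion holds with $2\Delta_n$ in place of $\Delta_n$. There is a law with mean zero and finite variance such that the converse holds with $2\Delta_n$ when both errors are known to have this law.*

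**Remark 2.** For Gaussian errors, knowledge of the errors therefore does not improve even the leading constant. No error distribution moves the boundary above twice its Gaussian value. The same test attains both constants without using $B$, $\lambda$, $\beta$ or $g$.

## 3 Examples

The following examples are analytic; we report no simulations.

**Example 1.** Let $X=^dY$ be Gaussian, and let $e_1$ be Gaussian and $e_2$ Laplace with the same variance. Matching the variances changes nothing, and the MED of the noisy observations is positive although the null is true. The proposed test has level $\alpha$.

**Example 2.** In the power study of Zhu and Wang, $X$ has Gaussian scores and $Y$ has Gaussian mixture scores, with equal mean and variance functions. Condition B.2 holds. The test with $K=2$, $L=1$ and $M=\lfloor n/3\rfloor$ is therefore consistent for every pair of errors, including errors without a mean.

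**Example 3.** Let $X$ and $Y$ be constant curves with laws $N(0,1)$ and $N(0,2)$, and let $e_1\sim N(0,2)$ and $e_2\sim N(0,1)$. By Proposition 2, no test valid under marginal homogeneity has power above its level. By Theorem 3, our test of order two is consistent.

## 4 Conclusion

Error augmentation needs no error model. Sums of measurements across samples turn the problem into an ordinary two sample problem with exactly exchangeable observations. Under Assumption 2 this loses no detectable alternative, and for bounded curves with Gaussian errors it loses nothing in the leading minimax constant.

The finite sample guarantee uses a common visit density and errors that are i.i.d. within each sample. We claim no minimax optimality for errors whose characteristic functions decay polynomially, and we do not know $\kappa$ in closed form. Theorem 4 is asymptotic, and the loss of power from using donors may be substantial in small samples.

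## 5 Technical Details

Write $\Phi^X_{\mathbf t}$ for the characteristic function of $(X(t_1),X(t_2),\dots)$, and similarly for $Y$. Positive constants $C$ and $c_0$ may change from line to line.

### 5.1 Proof of Theorem 1

Each link contains one error from each sample, and no measurement is used twice. The link errors are therefore i.i.d. copies of $e_1+e_2$ in both types of unit. Each curve is evaluated at no more than $K$ times. Under (2), the $2M$ units are thus i.i.d., and the permutation $p$-value is valid (Lehmann and Romano, 2005, Section 15.2).

The kernel $\mathcal K(a,b)=\sum_p2^{-p}\exp(-\|a^{(p)}-b^{(p)}\|_1)$ is positive definite and takes values in $[0,1]$. The quantity $D=\mathrm{AED}_L^{1/2}$ is the distance between the mean embeddings of the two laws in its Hilbert space (Sejdinovic et al., 2013). If $\mathcal C_q$ is the product of $q$ standard Cauchy laws, then
$$
\mathrm{AED}_L=\sum_{p=1}^{KL}2^{-p}\int\big|Ee^{\mathrm i z\cdot\mathbf U^{(p)}}-Ee^{\mathrm i z\cdot\mathbf V^{(p)}}\big|^2\,d\mathcal C_{3p}(z). \tag{5}
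$$

The difference of the empirical embeddings has variance at most $2/M$. Hence $P(\widehat{\mathrm{AED}}\le D^2/4)\le8/(MD^2)$.

A permuted statistic equals $M^{-2}\sum_{i,j}s_is_j\mathcal K_{ij}$, where the $s_i$ are balanced random signs and $\mathcal K_{ij}$ is the kernel matrix of the pooled units. Since $Es_is_j<0$ for $i\ne j$, its conditional mean is at most $2/M$. It exceeds $D^2/4$ with probability at most $8/(MD^2)$. Outside these $S$ events we have $\widehat p=1/S$, which proves (3). ∎

### 5.2 Proof of Theorem 2

If $X=^KY+c$, move $c$ from the curve into $e_1$. The data are unchanged and (2) holds, so $\mathrm{AED}_L=0$.

Conversely, $\mathrm{AED}_L=0$ gives $\mathbf U=^d\mathbf V$ by (5). Condition on the times, and take the characteristic function of the link sums at frequencies $u_{jl}$, with the convention $u_{j,L+1}=0$. The two types give the same value for almost all times, and hence for all times by A.1 and A.3.

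Set every donor time to $0$. Let $\varphi,\psi$ be the characteristic functions of $X(0),Y(0)$, and put $v_{jl}=u_{jl}+u_{j,l+1}$. We obtain
$$
\Phi^X_{\mathbf t}(u_{11},\dots,u_{K1})\prod_{j=1}^KD_j^Y=\Phi^Y_{\mathbf t}(u_{11},\dots,u_{K1})\prod_{j=1}^KD_j^X, \tag{6}
$$
where the products
$$
D_j^Y=\psi(v_{j1})\varphi(v_{j2})\psi(v_{j3})\cdots,\qquad D_j^X=\varphi(v_{j1})\psi(v_{j2})\varphi(v_{j3})\cdots
$$
have $L$ factors each. Here we have cancelled the common factor $\prod_{j,l}\eta(u_{jl})$. This is always legitimate near the origin. Under B.1 it is legitimate on a dense set, so (6) holds everywhere by continuity.

Take $L=1$, $\mathbf t=0$ and only two nonzero frequencies. Near the origin,
$$
\varphi(u+v)\psi(u)\psi(v)=\psi(u+v)\varphi(u)\varphi(v).
$$
Thus $\log(\varphi/\psi)$ is continuous and locally additive, hence linear near zero. Hermitian symmetry makes its slope imaginary. There are therefore $c\in\mathbb R$ and $u_0>0$ with
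$$
\varphi(u)=e^{\mathrm icu}\psi(u)\ne0\qquad(|u|\le u_0). \tag{7}
$$

Under B.2, (6) with $L=1$ and (7) give $\Phi^X_{\mathbf t}=\Phi^{Y+c}_{\mathbf t}$ near the origin. The two laws then have the same moments, and these determine a law that has an exponential moment.

Under B.1, fix any $u_1,\dots,u_K$, take $L\ge\max_j|u_j|/u_0$, and choose
$$
u_{jl}=(-1)^{l-1}\Big(1-\frac{l-1}{L}\Big)u_j .
$$
Then $v_{jl}=(-1)^{l-1}u_j/L$, so every donor is evaluated where (7) applies. Hence $D_j^X=e^{\mathrm icu_j}D_j^Y\ne0$, and (6) gives $\Phi^X_{\mathbf t}(\mathbf u)=\Phi^{Y+c}_{\mathbf t}(\mathbf u)$. ∎

### 5.3 Proofs for Section 2.2

*Proof of Theorem 3.* The law of the first $p$ links does not depend on $L$, so $\mathrm{AED}_L$ is nondecreasing by (5). In case (i) it is eventually bounded away from zero by Theorem 2. Since $M\to\infty$, (3) applies.

In case (ii), the same data arise from the curves $X-c$ and $Y$, which satisfy (2), with errors $e_1+c$ and $e_2$. Every law on $\mathbb R$ is a total variation limit of bounded mean-zero laws: truncate it, and cancel the mean with an atom of small mass. For fixed $n,m,N$, the law of the data is thus a total variation limit of laws under which the test has level $\alpha$. ∎

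*Proof of Corollary 1.* At depth one, the difference between the laws of $\mathbf U$ and $\mathbf V$ is a polynomial in $\epsilon_n$ with signed measures as coefficients, and it vanishes at zero. If the linear coefficient is nonzero, (5) gives $\mathrm{AED}_L\ge\mathrm{AED}_1\ge c_0\epsilon_n^2$ for large $n$, and (3) applies.

Suppose that coefficient is zero. The derivatives of the two sides of (6) at $\epsilon_n=0$ then agree, so near the origin
$$
\Phi^Z_{\mathbf t}(\mathbf u)/\Phi^Y_{\mathbf t}(\mathbf u)-1=\sum_jh(u_j),\qquad h(u)=Ee^{\mathrm iuZ(0)}/\psi(u)-1 .
$$
Taking $\mathbf t=0$ shows that $h$ is linear near zero. Its slope is zero because the means agree. Then B.2 gives $Z=^KY$, a contradiction. ∎

*Proof of Proposition 1.* Let $f_0$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and put $\omega=2d+2$. Let $X\equiv\xi$ and $Y\equiv\zeta$ have densities $f_0(x)(1-\cos\omega x)$ and $f_0(x)(1+\cos\omega x)$.

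Their characteristic functions $\varphi,\psi$ are supported in $\{-\omega,0,\omega\}+[-1,1]$. They agree on the middle interval, which excludes a nonzero shift. They are opposite on the outer intervals and differ at $\omega$.

Choose a smooth $2\omega$-periodic function $Q$ equal to $(-1)^j$ on $j\omega+[-d,d]$ for every integer $j$. Then
$$
\prod_{i=1}^d\varphi(s_i)=Q(s_1+\dots+s_d)\prod_{i=1}^d\psi(s_i).
$$
Write $Q(s)=\sum_qa_qe^{\mathrm i\pi qs/\omega}$, with $\sum_q|a_q|<\infty$. For i.i.d. copies $\xi_i$ and $\zeta_i$, the identity says
$$
\mathrm{Law}(\xi_1,\dots,\xi_d)=\sum_qa_q\,\mathrm{Law}(\zeta_1+\pi q/\omega,\dots,\zeta_d+\pi q/\omega).
$$
The $q$th term generates null data with first error $e_1+\pi q/\omega$. It therefore contributes zero to $Eh$. ∎

*Proof of Proposition 2.* Given times $(t,s)$, the link sum has the law of $X(t)+Y(s)+e_1+e_2$ for one type and of $Y(t)+X(s)+e_1+e_2$ for the other. These agree under marginal homogeneity. Under B.1 they agree for almost all times only if (4) holds. The proof of Theorem 1 now gives (i).

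For (ii), let $a_0,a_1,\dots$ be i.i.d. copies of $e_1$, let $W$ be uniform on $[0,1]$, and put $X^*(t)=X(t)+a_{\lfloor qt+W\rfloor}$, with all ingredients independent. Define $Y^*$ likewise from $Y$ and $e_2$. These processes satisfy A.3, and they are marginally homogeneous by (4) with $s=0$.

Observed without error, they reproduce the conditional law of the given data unless some subject has two visits within $1/q$ of each other. That event has probability tending to zero as $q\to\infty$. ∎

### 5.4 Proof of Theorem 4: Upper Bounds

Take $\theta=1/2$ in case (i) and $\theta=0$ in case (ii), and put
$$
J=\Big\lfloor\frac{\log n}{2(1-\theta)\log\log n}\Big\rfloor,\qquad R=R_0J^\theta .
$$
The constant $R_0>0$ is chosen so that $|\eta|\ge e^{-CJ}$ on $[-R,R]$. In case (ii) this uses only the continuity of $\eta$ at zero.

If the asserted convergence fails, then (3) gives a subsequence of alternatives with $\mathrm{AED}_L=O(1/M)=n^{-1+o(1)}$. Since $\kappa B/J\sim2(1-\theta)\Delta_n$, the following lemma yields a contradiction.

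**Lemma 1.** *Along any sequence in $\mathcal F$ with $\mathrm{AED}_L\le n^{-1+o(1)}$, we have $\mathrm{MED}\le(1+o(1))\kappa B/J$.*

*Proof.* Fix $t\in[0,1]$; all bounds will be uniform in $t$. Write $\delta$ for any bound of size $n^{-1/2+o(1)}$, and $\gamma$ for any bound that is $O(e^{-AJ})$ for every $A$. Both kinds absorb factors $e^{CJ}$, and every $\delta$ is a $\gamma$.

*Step 1: localization.* Put $b=\exp(-J\sqrt{\log J})$, so that $b^{-1}=n^{o(1)}$ and $b^\beta\le\gamma$. Let $w(s)$ be the multiple of $(1-|s-t|/b)_+$ with $\int_0^1wg=1$. Then $\int_{\mathbb R}(w^2+w'^2)\le Cb^{-3}$.

Let $\tau_1,\tau_2$ be i.i.d. with density $wg$, and put $\xi_j=X(\tau_j)$ and $\zeta_j=Y(\tau_j)$. Define
$$
F_X(u,v)=Ee^{\mathrm iu\xi_1+\mathrm iv\xi_2},\qquad f_X(u)=F_X(u,0),
$$
define $F_Y,f_Y$ likewise, and set
$$
G(u,v)=F_X(u,v)f_Y(u)f_Y(v)-F_Y(u,v)f_X(u)f_X(v).
$$
Denote the first two links by $(T_1,T_1',A_1)$ and $(T_2,T_2',A_2)$. The expectations of
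$$
w(T_1)w(T_1')w(T_2)w(T_2')e^{\mathrm iuA_1+\mathrm ivA_2}
$$
under the two types differ by $\eta(u)\eta(v)G(u,v)$. Write each $w$ as a Fourier integral and apply the Cauchy–Schwarz inequality with the Cauchy weights. The term $p=2$ of (5) gives
$$
\iint\frac{|\eta(u)\eta(v)G(u,v)|^2}{(1+u^2)(1+v^2)}\,du\,dv\le Cb^{-12}\mathrm{AED}_L .
$$
Hence $\|G\|_{L^2([-R,R]^2)}\le\delta$.

*Step 2: complex frequencies.* We use polynomial truncation, as do Gassiat et al. (2022). The function $G$ is a difference of characteristic functions of laws on $[-2B,2B]^2$. On the complex bidisc $|u|,|v|\le R$, it differs from its Taylor polynomial $G_J$ of total degree $J$ by at most
$$
2e^{4BR}\frac{(4BR)^{J+1}}{(J+1)!}=\exp\{-(1-\theta)J\log J+O(J)\}\le\delta .
$$
The Legendre polynomial of degree $j$ is bounded by $3^j$ on the unit disc. Expanding $G_J$ in rescaled products of these polynomials bounds its maximum on the bidisc by $e^{CJ}\|G_J\|_{L^2([-R,R]^2)}$. With Cauchy's estimate, this gives
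$$
|G(u,v)|+|\partial_1G(u,v)|\le\delta\qquad(|u|,|v|\le R/2). \tag{8}
$$

Repeat the argument for the first link alone. Use the weight $w$ for $T_1$, and for $T_1'$ use a fixed smooth compactly supported function equal to one on $[0,1]$. This bounds by $\delta$ the derivative at zero of
$$
f_X(u)Ee^{\mathrm iuY(T)}-f_Y(u)Ee^{\mathrm iuX(T)} .
$$
Since $EX(T)=EY(T)$, we get
$$
|E\xi_1-E\zeta_1|\le\delta. \tag{9}
$$

*Step 3: removing the donors.* We have $E|\xi_1-\xi_2|\le\lambda(2b)^\beta$. Thus, for complex $|u|\le J$,
$$
F_X(u,-u)=1+O(\gamma),\qquad \partial_1F_X(u,-u)=\mathrm iE\xi_1+O(\gamma),
$$
and similarly for $Y$. By (9), the function
$$
\ell(u)=\Big(\frac{\partial_1F_X}{F_X}-\frac{\partial_1F_Y}{F_Y}\Big)(u,-u)
$$
is analytic and $O(\gamma)$ on this disc. So $r(u)=\exp\int_0^u\ell$ satisfies $|r-1|\le\gamma$ there.

We need to divide by $f_X$, which may have zeros. Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11) gives an absolute constant $C_1$ with the following property. If $f$ is entire, $f(0)=1$ and $a>0$, then
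$$
\log|f(z)|\ge-C_1\log\max_{|z'|=2ea}|f(z')|
$$
for all $|z|\le a$ outside discs whose radii sum to at most $a/8$.

Apply this with $a=R/2$, using $|f_X(z)|\le e^{B|z|}$. There is $R_1\in[R/4,R/2]$ such that $|f_X|\ge e^{-CJ}$ on the circle $|z|=R_1$. The same bound holds on its vertical diameter, since $f_X(\mathrm iy)\ge e^{-B|y|}$. Let $\Gamma$ be the union of the circle and this diameter. It contains zero and satisfies $\Gamma=-\Gamma$.

Consider
$$
W(u,v)=\frac{F_X(u,v)f_Y(u)f_Y(v)}{F_Y(u,v)f_X(u)f_X(v)}=1+\frac{G(u,v)}{F_Y(u,v)f_X(u)f_X(v)} .
$$
By (8), $W=1+O(\delta)$ and $\partial_1W=O(\delta)$ at $(u,-u)$ for $u\in\Gamma$. In particular, $f_Y$ has no zero on $\Gamma$. The function $q=rf_Y/f_X$ satisfies $q(0)=1$ and
$$
\frac{q'(u)}{q(u)}=\frac{\partial_1W}{W}(u,-u)=O(\delta)\qquad(u\in\Gamma).
$$
Integration along $\Gamma$ gives
$$
|f_X(u)-r(u)f_Y(u)|\le\delta\qquad(|u|=R_1). \tag{10}
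$$

*Step 4: moments.* Fix $\varepsilon\in(0,1)$ and put $k=\lfloor(1-\varepsilon)J\rfloor$. Write
$$
f_X-f_Y=(f_X-rf_Y)+(r-1)f_Y .
$$
Apply Cauchy's estimate to the first term on the circle of radius $R_1$, using (10), and to the second on the circle of radius $J$. For $j\le k$,
$$
|E\xi_1^j-E\zeta_1^j|\le(4J/R)^k\delta+\gamma\le n^{-\varepsilon/2+o(1)}+\gamma, \tag{11}
$$
which is again a bound of type $\gamma$.

Put $\Omega=(1-\varepsilon)k/B$. For real $|u|\le\Omega$, expand $e^{\mathrm iuBy}=\sum_ja_j\mathcal T_j(y)$ in Chebyshev polynomials on $[-1,1]$. Shifting the contour in the Fourier coefficients of $e^{\mathrm iuB\cos\vartheta}$ gives
$$
|a_j|\le2\exp(|u|B\sinh a-ja)\qquad\text{for every }a\ge0 .
$$
For $j\le k$, use $a=0$, (11), and the bound $3^j$ on the sum of the absolute coefficients of $\mathcal T_j$. For $j>k$, use a fixed $a>0$ with $(1-\varepsilon)\sinh a<a$. For large $n$ we obtain
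$$
\sup_{|u|\le\Omega}|f_X(u)-f_Y(u)|\le e^{-c_0J}. \tag{12}
$$

*Step 5: the constant.* By the Jordan decomposition and scaling, a finite signed measure $\sigma'$ whose transform vanishes on $[-a,a]$ satisfies
$$
\mathcal E(\sigma')\le\kappa\|\sigma'\|^2/(4a), \tag{13}
$$
where $\|\sigma'\|$ is the total mass of $|\sigma'|$.

Let $\sigma=\mathrm{Law}(\xi_1)-\mathrm{Law}(\zeta_1)$. Choose a real even Schwartz function $v$ whose transform takes values in $[0,1]$, equals one on $[-1+\varepsilon,1-\varepsilon]$ and vanishes outside $[-1,1]$. Put $v_\Omega(x)=\Omega v(\Omega x)$.

By (12), $|\sigma*v_\Omega|\le\Omega e^{-c_0J}$. The integral of $|\sigma*v_\Omega|$ outside $[-2B,2B]$ is at most $2\int_{|x|>B\Omega}|v|=o(1)$. Therefore $\sigma'=\sigma-\sigma*v_\Omega$ has norm at most $2+o(1)$. Its transform vanishes for $|u|\le(1-\varepsilon)\Omega$ and equals $\widehat\sigma$ for $|u|\ge\Omega$.

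For $|u|\le\Omega$ we have $|\widehat\sigma(u)|\le\min(2B|u|,e^{-c_0J})$. Hence (13) gives
$$
\mathcal E(\sigma)\le\mathcal E(\sigma')+Ce^{-c_0J}\le\frac{(1+o(1))\kappa B}{(1-\varepsilon)^3J}.
$$
Replacing $\xi_1,\zeta_1$ by $X(t),Y(t)$ changes the energy distance by at most $8\lambda b^\beta$. Integrate over $t$, and then let $\varepsilon\downarrow0$. ∎

### 5.5 Proof of Theorem 4: Lower Bounds

Fix a small $\varepsilon>0$. Choose $\mu,\nu$ in the definition of $\kappa$ with $\mathcal E(\mu-\nu)>(1-\varepsilon)\kappa$. Let $\mu_k,\nu_k$ be their images under $x\mapsto B\sin(x/k)$.

For $j\le k$, the function $\sin^j(x/k)$ is a combination of exponentials with frequencies in $[-1,1]$. Thus $\mu_k$ and $\nu_k$ share their first $k$ moments. After rescaling by $k/B$, they converge weakly to $\mu$ and $\nu$. Fatou's lemma gives
$$
\mathcal E(\mu_k-\nu_k)\ge(1-\varepsilon)\kappa B/k\qquad\text{for large }k. \tag{14}
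$$

Use constant curves, with laws $(\nu_k,\nu_k)$ under the null and $(\mu_k,\nu_k)$ under the alternative. Both pairs belong to $\mathcal F$. Let $\chi_k^2$ be the chi-square divergence of the alternative from the null for one subject of the first sample. If $n\chi_k^2\to0$, the total variation distance between the two laws of the data tends to zero. Every level $\alpha$ test then has power at most $\alpha+o(1)$.

*Gaussian errors.* We use the standard Hermite calculation for matched moments (Cai and Low, 2011; Wu and Yang, 2020). The average of a subject's measurements is sufficient. After centring and scaling, it is standard normal noise plus a mean-zero variable bounded by $a=2B\sqrt N/\sigma_e$.

Relative to $N(0,1)$, the mixture has density $\sum_jm_j\mathrm{He}_j(x)/j!$, where the $m_j$ are the moments of the mixing law. By Jensen's inequality this density is at least $e^{-a^2/2}$. Orthogonality gives
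$$
\chi_k^2\le4e^{a^2/2}\sum_{j>k}\frac{a^{2j}}{j!}=\exp\{-k\log k+O(k)\}.
$$
Take $k=\lceil(1+\varepsilon)\log n/\log\log n\rceil$. Then $n\chi_k^2\to0$, and (14) proves the converse in (i) once $\varepsilon$ is small enough.

*The error law in (ii).* Let $p(x)\propto(1+x^2)^{-2}$ be a probability density, and let $f_0$ be as in the proof of Proposition 1. The error density $f=f_0*p$ has mean zero and finite variance.

The ratio $p(x-y)/p(x)$ lies between $c_0(1+y^2)^{-2}$ and $C(1+y^2)^2$. Since $\widehat f_0$ is smooth and supported in $[-1,1]$, integration by parts gives $|f_0^{(j)}(y)|\le C(1+j)^6(1+y^2)^{-3}$. Hence, for $|\xi|\le B$,
$$
f(x-\xi)\ge c_0p(x),\qquad |f^{(j)}(x-\xi)|\le C^{j+1}p(x).
$$
Expand $\prod_{j=1}^Nf(x_j-\xi)$ in $\xi$ to order $k$. The polynomial part has the same integral under $\mu_k$ and $\nu_k$. By Leibniz's rule, the remainder is at most $C^{k+1}\prod_jp(x_j)/(k+1)!$. The null density is at least $c_0^N\prod_jp(x_j)$, so
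$$
\chi_k^2\le\exp\{-2k\log k+O(k)\}.
$$
Take $k=\lceil(1+\varepsilon)\log n/(2\log\log n)\rceil$ and apply (14). ∎
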